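# Vertex patch multigrid for the Stokes equations on domains not resolved by the coarse meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vertex patch V-cycle for the $H^{\rm div}$-conforming interior penalty discretization of the Stokes equations is studied on pixel and voxel domains. Every level uses the patches that fit into the domain, and there is no coarse solver. For Raviart–Thomas elements of fixed order $k\ge2$, we determine on which domains the velocity iteration converges uniformly. The cycle leaves one flux for each independent loop of the domain unchanged. Let $\rho$ be its contraction number on the divergence free fields without such fluxes. In two dimensions, $1/(1-\rho)$ is equivalent to a Hardy constant of the domain. In particular, one contraction number serves all simply connected pixel domains. In three dimensions, for domains with connected complement, convergence is uniform if and only if the Hardy constant is bounded and the complement has uniformly bounded turning. A uniform inf-sup condition is neither necessary nor sufficient.

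## 1 Introduction

Flow domains obtained from images are unions of pixels or voxels, often with long channels and narrow gaps. In this paper we identify the features of such a domain that decide whether multigrid with vertex patch smoothing is an optimal solver for the Stokes equations.

The method is that of Kanschat and Mao [15]. It applies smoothers of the type introduced by Arnold, Falk, and Winther [3] and Schöberl [22] to the divergence-conforming discretization of [7]. Its motivation is that standard block preconditioners deteriorate with the inf-sup constant, which an iteration in the divergence free subspace might avoid.

The available theory does not say how the geometry enters instead. The analysis in [15] treats the variable V-cycle on a convex domain and itself uses the inf-sup constant. Hong, Kraus, Xu, and Zikatanov [12] analyze related methods, and Chen [6] treats the V-cycle for conforming divergence free elements in the plane. In all these works the domain is fixed and resolved by the coarsest mesh. For a domain with many fine features, such a coarse problem is almost as large as the original one.

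We therefore ask on which domains the patches alone suffice. The answer involves the complement $K$ of the domain $\Omega$, and two numbers. The first is the best constant $\mathcal H$ in Hardy's inequality on a space of divergence free fields. The second is the turning constant $\Lambda$, which measures the diameter of the detour needed to join two points within $K$, relative to their distance. For order $k\ge2$, after splitting off the fluxes around the loops of $\Omega$, the contraction number $\rho$ satisfies
$$
\frac1{1-\rho}\simeq \mathcal H\quad(d=2),\qquad\quad
\mathcal H+\Lambda\lesssim\frac1{1-\rho}\lesssim\Lambda^{12}\,\mathcal H\quad(d=3,\ K\text{ connected}).
$$
The hidden constants depend neither on the domain nor on the number of levels, and one smoothing step is enough. Thus the method is optimal in every simply connected planar maze and in arbitrarily thin straight pipes. It is not optimal between two close plates.

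The closest earlier work is by Kornhuber and Yserentant [17], see also [26]. They use coarse basis functions supported in the domain for scalar problems of second order, and give sufficient conditions on the thickness of the complement. Composite finite elements [10] adapt the coarse functions instead. Our conditions are also necessary, and the example of the plates shows that thickness is not enough under the divergence constraint. A different, recent line of work makes block preconditioners robust with respect to the geometry by changing the pressure norm [21, 27, 28]. It does not address the vertex patch cycle.

We use the subspace correction theory of [5] and spline decompositions as in [20]. The main step is the construction of a vector potential that is small near the boundary. It combines the extension technique of Whitney and Jones [13, 23] with a repeated shortening of chains, an idea taken from the construction of quasiarcs by Tukia [24] and Mackay [19].

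Section 2 introduces the discretization and the geometric constants, and Section 3 the multigrid method. The main result, Theorem 1, is stated and proved in Section 4. Section 5 contains consequences and examples, and shows that the planar result fails for $k\le1$.

## 2 The Stokes problem and its discretization

We consider
$$
-\Delta u+\nabla p=f,\quad \nabla\cdot u=0\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
$$
in dimension $d=2,3$. A *cell of level* $\ell\in\mathbb Z$ is an open dyadic cube of side $h_\ell=2^{-\ell}$. Fix $L\ge1$. The domain $\Omega\subset(0,1)^d$ is the interior of an arbitrary nonempty union of closed cells of level $L-1$. Thus the finest mesh, of level $L$, refines each voxel at least once. The domain need not be Lipschitz.

We call $K=\mathbb R^d\setminus\Omega$ the *solid* and write $\delta(z)=\operatorname{dist}(z,K)$. The solid is a union of closed cells of level $L$, the *solid cells*. The mesh $\mathbb T_\ell$ consists of the cells of level $\ell$ contained in $\Omega$. Any other cell of level $\ell\le L$ is called *cut*; its closure contains a solid cell.

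Velocities are extended by zero, and $\|\cdot\|$ is the $L^2$-norm. Constants hidden in $\lesssim$ and $\simeq$ depend only on $d$ and on the parameters $k,\bar\sigma,\eta,m$ introduced below.

### 2.1 Discontinuous Galerkin discretization

Let $V_\ell$ consist of the fields in $H^{\rm div}(\mathbb R^d)$ that are Raviart–Thomas polynomials of order $k$ on each cell of $\mathbb T_\ell$ and vanish elsewhere. Component $i$ has degree $k+1$ in $x_i$ and degree $k$ in the other variables. Let $Q_\ell=\nabla\cdot V_\ell$, and let $V_\ell^0$ be the divergence free subspace. All these spaces are nested.

With $\mathbb F_L$ the set of faces of $\mathbb T_L$, the interior penalty form is
$$
a(u,v)=(\nabla u,\nabla v)_{\mathbb T_L}+\langle\sigma[u],[v]\rangle_{\mathbb F_L}-\langle\{\partial_nu\},[v]\rangle_{\mathbb F_L}-\langle\{\partial_nv\},[u]\rangle_{\mathbb F_L}.
$$
On interior faces $\sigma=\bar\sigma/h_L$. On boundary faces $\sigma=2\bar\sigma/h_L$, and both jump and average mean the inner trace. We fix $\bar\sigma$ so large that
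$$
\|v\|_a^2:=a(v,v)\simeq\|\nabla v\|_{\mathbb T_L}^2+h_L^{-1}\|[v]\|^2_{\mathbb F_L}\qquad(v\in V_L).
$$
As in [15], every level inherits this form. The discrete velocity is the $u\in V_L^0$ with $a(u,v)=(f,v)$ for all $v\in V_L^0$.

We use the canonical commuting interpolants $\Pi^{\rm grad},\Pi^{\rm curl},\Pi$ into the Lagrange, Nédélec, and Raviart–Thomas spaces of level $L$, see [4]. They act cell by cell, $\Pi^{\rm grad}$ preserves vertex values, and $\Pi$ preserves face fluxes. Moreover,
$$
\|\Pi v\|_a+h_L^{-1}\|v-\Pi v\|\lesssim\|\nabla v\|\qquad(v\in H^1_0(\Omega)^d).\tag{1}
$$
The following converse is proved in the appendix.

**Lemma 1.** *For each $u\in V_L^0$ there is a divergence free $\tilde u\in H_0^1(\Omega)^d$ such that $u-\Pi\tilde u$ has zero normal component on all faces, and $\|\nabla\tilde u\|+h_L^{-1}\|u-\tilde u\|\lesssim\|u\|_a$.*

### 2.2 Fluxes and geometric constants

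A divergence free field $v$ is *flux free* if $\int_\Sigma v\cdot n=0$ for every linear combination $\Sigma$ of oriented faces of level $L$ whose boundary lies in $K$. Let $Z\subset H_0^1(\Omega)^d$ and $Z_L\subset V_L^0$ be the spaces of flux free fields. The definition involves only face fluxes. Hence $\Pi Z\subset Z_L$, and Lemma 1 maps $Z_L$ into $Z$.

The face fluxes of fields in $V_L^0$ are exactly the $(d-1)$-cocycles of the cubical pair $(\mathbb R^d,K)$, and flux free fields correspond to coboundaries. By Poincaré duality,
$$
V_L^0/Z_L\cong H^{d-1}(\mathbb R^d,K;\mathbb R)\cong H_1(\Omega;\mathbb R).\tag{2}
$$
So the codimension of $Z_L$ is the first Betti number $b_1(\Omega)$. In particular, $Z_L=V_L^0$ if $\Omega$ is simply connected.

The *Hardy constant* and, for connected $K$, the *turning constant* are
$$
\mathcal H=\sup_{0\ne v\in Z}\frac{\|v/\delta\|^2}{\|\nabla v\|^2},\qquad
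\Lambda=\sup_{x\ne y\in K}\ \inf_\gamma\frac{\operatorname{diam}\gamma}{|x-y|},
$$
where $\gamma$ runs over the paths from $x$ to $y$ in $K$. We have $1\le\Lambda<\infty$. Testing with the curl of a bump function in a cell next to $K$ gives $\mathcal H\gtrsim1$.

If $x,y\in K$ and $|x-y|<h_L$, then solid cells containing $x$ and $y$ have a common point $p$ in the axis-parallel box spanned by $x$ and $y$. We call the polygon $x,p,y$ a *short path*. It lies in $K$, has diameter $|x-y|$, and has the same $\ell^1$-length as the segment $[x,y]$.

Finally, for $G\in L^2(\mathbb R^d)$ we put
$$
G^*(z)=\sup_{B\ni z}\Big(\frac1{|B|}\int_B|G|^{7/4}\Big)^{4/7},
$$
where $B$ runs over balls. Since $7/4<2$, the Hardy–Littlewood theorem gives $\|G^*\|\lesssim\|G\|$.

## 3 Multigrid method

### 3.1 The V-cycle algorithm

A *patch of level* $\ell$ is an open cube $\omega\subset\Omega$ of side $2h_\ell$ centered at a vertex of level $\ell$. These are the patches of the interior vertices of $\mathbb T_\ell$, as in [9]. We denote their set by $\mathcal N_\ell$. Let $V_\omega^0$ consist of the fields in $V_\ell^0$ supported in $\overline\omega$. Levels $\ell>L$ occur only in the analysis.

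The V-cycle smoothes on the levels $L,\dots,1$ and then, by the adjoint steps, on $1,\dots,L$. Nothing is done on a level without patches. The smoothers solve the discrete Stokes problem on patches, with pressures of mean value zero.

Suppose that the current velocity is divergence free, as the initial guess zero is, and let $e\in V_L^0$ be its error. The local velocity correction is then $P_\omega e$, where $P_\omega$ is the $a$-orthogonal projection onto $V_\omega^0$. It does not depend on the current pressure. Hence the velocity error is propagated by
$$
E=S^tS,\qquad S=S_1S_2\cdots S_L,
$$
where $S_\ell$ is the error operator of pre-smoothing on level $\ell$, and $t$ denotes the $a$-adjoint. One cycle costs $O(\#\mathbb T_L)$ operations. We study this velocity iteration and make no statement about the pressure iterates.

### 3.2 Overlapping Schwarz smoothers

We take a fixed number $m\ge1$ of additive or multiplicative steps:
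$$
S_\ell=\Big(I-\eta\sum_{\omega\in\mathcal N_\ell}P_\omega\Big)^m,\quad 0<\eta\le3^{-d},\qquad\text{or}\qquad S_\ell=\Big(\prod_{\omega\in\mathcal N_\ell}(I-P_\omega)\Big)^m .
$$
In both cases $e-S_\ell e=\sum_\omega c_\omega$ with $c_\omega\in V_\omega^0$, and
$$
\sum_{\omega\in\mathcal N_\ell}\big(\|c_\omega\|_a^2+\|P_\omega e\|_a^2\big)\lesssim\|e\|_a^2-\|S_\ell e\|_a^2.\tag{3}
$$
Indeed, the patches form $3^d$ classes of mutually $a$-orthogonal subspaces. So an additive step reduces $\|e\|_a^2$ by at least $\eta\sum\|P_\omega e\|_a^2$. A multiplicative sweep reduces it by the sum of the energies of the local corrections. Furthermore, $P_\omega e$ is the first correction on $\omega$ plus the projections of boundedly many earlier ones.

Let $\omega\in\mathcal N_\ell$ with $\ell\le L$, and let $c\in V_\omega^0$. By exactness of the finite element complex on a cube, $c=\operatorname{curl}\psi_c$. Here $\psi_c$ is a Lagrange function ($d=2$) or a Nédélec field ($d=3$) of level $\ell$, supported in $\overline\omega$. Scaling gives
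$$
h_\ell^{-2}\|\psi_c\|\lesssim h_\ell^{-1}\|c\|\lesssim\|c\|_a.\tag{4}
$$
By Stokes' theorem $V_\omega^0\subset Z_L$. Thus $E$ maps $Z_L$ into itself and is the identity on its $a$-orthogonal complement in $V_L^0$. We put
$$
\rho=\|E|_{Z_L}\|_a,\qquad D(u)=\|u\|_a^2-\|Su\|_a^2,\qquad
\kappa=\frac1{1-\rho}=\sup_{0\ne u\in Z_L}\frac{\|u\|_a^2}{D(u)}.
$$

## 4 Convergence analysis

**Theorem 1.** *Let $k\ge2$. If $d=3$, assume that $K$ is connected. Then $E$ has the eigenvalue $1$ with multiplicity $b_1(\Omega)$. Its other eigenvalues lie in $[0,\rho]$, where*
$$
\frac1{1-\rho}\simeq\mathcal H\quad\text{if }d=2,\qquad\qquad
\mathcal H+\Lambda\lesssim\frac1{1-\rho}\lesssim\Lambda^{12}\,\mathcal H\quad\text{if }d=3.
$$
*The constants are independent of $\Omega$ and $L$.*

*Proof.* Proposition 2 bounds $\kappa$ by the constant in a weighted estimate for potentials. Proposition 3 provides such potentials, with a constant of order $\mathcal H$ for $d=2$ and of order $\Lambda^{12}\mathcal H$ for $d=3$. Lemma 5 shows that $\mathcal H<\infty$. Hence $\rho<1$, and the multiplicity follows from (2). The lower bounds are Propositions 4 and 5. ∎

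The following subsections supply these results.

### 4.1 Stable decompositions

The inherited penalty couples discontinuous functions on different levels without decay. We therefore use a strengthened Cauchy–Schwarz inequality only when the coarser function is continuous. Continuity always refers to all of $\mathbb R^d$.

**Lemma 2.** *Let $\ell\le j\le L$, let $c\in V_j$, and let $w\in V_\ell$ be continuous. Then*
$$
|a(c,w)|\lesssim2^{-(j-\ell)/2}\,h_j^{-1}\|c\|\,\|\nabla w\|.\tag{5}
$$
*For continuous $w_\omega\in V_\omega^0$ on patches of arbitrary levels $\ell\ge1$,*
$$
\Big\|\nabla\sum_\omega w_\omega\Big\|^2\lesssim\sum_\omega\|\nabla w_\omega\|^2.\tag{6}
$$

*Proof.* Since $[w]=0$, integration by parts gives
$$
a(c,w)=-(c,\Delta w)_{\mathbb T_L}+\langle\{c\},[\partial_nw]\rangle,
$$
where the last term is taken over interior faces. It is supported on the faces of level $\ell$, which are covered by faces of level $j$. Inverse and trace estimates bound both terms by $C(h_jh_\ell)^{-1/2}\|c\|\,\|\nabla w\|$. This is (5).

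For continuous $c$, the same computation bounds $(\nabla c,\nabla w)$ for all $j\ge\ell$. Friedrichs' inequality on patches, finite overlap on each level, and summation of the geometric series give (6). ∎

**Proposition 1.** *Let $k\geq0$, and consider decompositions of $u\in Z_L$ of the form*
$$
u=\sum_{\ell=1}^L\sum_{\omega\in\mathcal N_\ell}u_\omega,\qquad u_\omega\in V_\omega^0,\qquad\sum_\omega\|u_\omega\|_a^2\le\mathcal R\|u\|_a^2.\tag{7}
$$

*(a) If every $u\in Z_L$ has such a decomposition with $u_\omega$ continuous on the levels $\ell<L$, then $\kappa\lesssim\mathcal R$.*

*(b) If $\kappa<\infty$, then every $u\in Z_L$ has such a decomposition with $\mathcal R\lesssim\kappa$.*

*Proof.* (a) Put $u_\ell=\sum_{\omega\in\mathcal N_\ell}u_\omega$, $e_\ell=S_{\ell+1}\cdots S_Lu$, and $c_\ell=e_\ell-S_\ell e_\ell$. Then $u=e_\ell+\sum_{j>\ell}c_j$, so
$$
\|u\|_a^2=\sum_\ell\sum_{\omega\in\mathcal N_\ell}a(P_\omega e_\ell,u_\omega)+\sum_{\ell<j}a(c_j,u_\ell).
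$$
By (3) and (4),
$$
\sum_\ell\sum_{\omega\in\mathcal N_\ell}\|P_\omega e_\ell\|_a^2+\sum_jh_j^{-2}\|c_j\|^2\lesssim D(u).
$$
In the terms $a(c_j,u_\ell)$ we have $\ell<L$, so (5) applies. We obtain $\|u\|_a^2\lesssim D(u)^{1/2}\mathcal R^{1/2}\|u\|_a$.

(b) Let $P=\sum_\omega P_\omega$, summed over the levels $1,\dots,L$. For $e\in Z_L$, write $e-Se=\sum c_\omega$ using (3) on each level. Then
$$
D(e)\le2a(e,e-Se)=2\sum_\omega a(P_\omega e,c_\omega)\lesssim a(Pe,e)^{1/2}D(e)^{1/2}.
$$
Hence $\|e\|_a^2\lesssim\kappa\,a(Pe,e)$ on $Z_L$. The choice $u_\omega=P_\omega P^{-1}u$ gives $\sum\|u_\omega\|_a^2=a(P^{-1}u,u)\lesssim\kappa\|u\|_a^2$. ∎

### 4.2 From potentials to decompositions

The *Whitney cubes* are the maximal dyadic cubes $W$ with $\operatorname{dist}(W,K)\ge10h_W$, where $h_W$ is the side length. Their closures tile $\Omega$. The concentric dilates $7W$ lie in $\Omega$ and have bounded overlap, and $\delta\simeq h_W$ on $7W$. We fix a partition of unity $\theta_W\in C_c^\infty(2W)$ on $\Omega$ with $|\nabla^n\theta_W|\lesssim h_W^{-n}$ for $n\le3$, see [23, Ch. VI].

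**Proposition 2.** *Let $k\ge2$ and $\mathcal R\ge1$. Assume that every $v\in Z$ is the curl of some $\psi\in H^2_{\rm loc}(\Omega)$ with*
$$
\|\psi/\delta^2\|_\Omega^2+\|\nabla^2\psi\|_\Omega^2\le\mathcal R\|\nabla v\|^2.\tag{8}
$$
*Then $\kappa\lesssim\mathcal R$.*

*Proof.* Let $u\in Z_L$, take $\tilde u$ from Lemma 1, and let $\psi$ be its potential. Put $\psi_W=\theta_W\psi$. Estimating first derivatives on $2W$ by interpolation, we get
$$
\sum_W\big(h_W^{-4}\|\psi_W\|^2+\|\nabla^2\psi_W\|^2\big)\lesssim\mathcal R\|u\|_a^2.
$$

*Spline potentials.* For $d=2$ we use the $C^1$ bicubic splines of level $\ell$. For $d=3$ we use fields whose component $i$ is a tensor product of $C^0$ quadratic splines in $x_i$ and $C^1$ cubic splines in the other variables. Their curls are continuous piecewise Raviart–Thomas fields of order $2$.

The tensor product Hermite–Lagrange basis is $L^2$-stable. Each basis function is supported in the $2^d$ closed cells around a vertex. Represent its dual functional by an integral over one cell of its support. This defines a local, $L^2$-bounded projection $J_\ell$ that reproduces quadratic polynomials.

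Consequently $\|\chi-J_\ell\chi\|$ is bounded by both $C\|\chi\|$ and $Ch_\ell^3\|\nabla^3\chi\|$. Splitting the Fourier transform at $|\xi|=h_\ell^{-1}$ gives
$$
\sum_\ell h_\ell^{-4}\|\chi-J_\ell\chi\|^2\lesssim\int\sum_\ell h_\ell^{-4}\min(1,h_\ell^6|\xi|^6)\,|\hat\chi|^2\,d\xi\lesssim\|\nabla^2\chi\|^2.\tag{9}
$$

*Decomposition of $\tilde u$.* Let $j$ be the level of $W$. Write
$$
\psi_W=J_j\psi_W+\sum_{\ell>j}(J_\ell-J_{\ell-1})\psi_W
$$
and expand each term in the basis of its level. Only basis functions supported in $\overline{5W}$ occur. Each of them is supported in the closure of a patch inside $7W\subset\Omega$, to which we assign its curl. Every patch receives boundedly many terms.

By (9) and inverse estimates, we obtain continuous $w_\omega\in V_\omega^0$ with
$$
\tilde u=\sum_{\ell\ge1}\sum_{\omega\in\mathcal N_\ell}w_\omega,\qquad\sum_\omega\|\nabla w_\omega\|^2\lesssim\mathcal R\|u\|_a^2.
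$$
The series converges to $\tilde u$ in the sense of distributions on $\Omega$. By (6) it converges unconditionally in $H^1_0(\Omega)^d$.

*Levels beyond $L$.* Every patch of level $\ell>L$ lies in a patch of level $L$. To see this, enlarge each of its coordinate intervals. If the interval contains a grid point $t$ of level $L-1$, replace it by $(t-h_L,t+h_L)$. Otherwise replace it by the interval of level $L-1$ containing it. The enlarged cube meets the same cells of level $L-1$ as the original one, so it lies in $\Omega$.

We group the terms of level $\ell\ge L$ accordingly into divergence free fields $y_\omega\in H_0^1(\omega)^d$, $\omega\in\mathcal N_L$. Then
$$
u=\sum_{\ell<L}\sum_{\omega\in\mathcal N_\ell}w_\omega+\sum_{\omega\in\mathcal N_L}\Pi y_\omega+(u-\Pi\tilde u).
$$
Here $\Pi y_\omega\in V_\omega^0$, and $\sum\|\Pi y_\omega\|_a^2\lesssim\mathcal R\|u\|_a^2$ by (1) and (6).

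The last term is divergence free and has zero normal component on all faces. We split it into its restrictions to the cells of $\mathbb T_{L-1}$, which are patches of level $L$. Their energies sum to at most $Ch_L^{-2}\|u-\Pi\tilde u\|^2\lesssim\|u\|_a^2$. Proposition 1(a) completes the proof. ∎

### 4.3 Construction of potentials

Fix $v\in Z$. It is a divergence free $H^1$ field supported in $[0,1]^d$. By [8, Prop. 4.1(ii)], it is the curl of some $\psi\in H^2(\mathbb R^d)$ supported in $[0,1]^d$, with $\|\psi\|_{H^2}\lesssim\|\nabla v\|$. In particular, $\psi$ is uniformly continuous. Put
$$
G=|\nabla^2\psi|+|v|/\delta,\qquad\text{so that}\qquad\|G^*\|^2\lesssim\mathcal H\|\nabla v\|^2,\tag{10}
$$
where $|v|/\delta=0$ on $K$.

**Lemma 3.** *Let $B=B(x,s)$ with $x\in K$. If $d=2$, then $\operatorname{osc}_B\psi\lesssim s^2\inf_BG^*$. If $d=3$, there is a quadratic polynomial $q$ with $\sup_B|\psi-\nabla q|\lesssim s^2\inf_BG^*$.*

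*Proof.* Let $\pi$ be the affine function such that $\psi-\pi$ and its gradient have mean value zero on $B$. The embedding $W^{2,7/4}\subset L^\infty$ and Poincaré's inequality give $\sup_B|\psi-\pi|\lesssim s^2\inf_BG^*$.

The curl of $\pi$ is the mean value $v_B$. Since $\delta\le s$ on $B$, we have $|v_B|\le s\inf_BG^*$. For $d=2$, use $|\nabla\pi|=|v_B|$. For $d=3$, the affine field $\pi(z)-\frac12v_B\times(z-x)$ is curl free, and we take it as $\nabla q$. ∎

Let now $d=3$ and let $K$ be connected. On each solid cell, $\psi$ is a gradient. Since $v$ is flux free, the circulation of $\psi$ along any closed path of mesh edges in $K$ vanishes. Hence there is a function $\phi:K\to\mathbb R$ such that
$$
F(x,y):=\phi(y)-\phi(x)-\int_{[x,y]}\psi\cdot dl
$$
vanishes whenever $x$ and $y$ lie in one solid cell. In general, $F(x,y)$ is the flux of $v$ through a loop that runs from $x$ to $y$ in the solid and returns along the segment.

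An arbitrary path of small diameter can be very long and can wind many times. To estimate $F$, we construct a path that passes only boundedly often through each place on each scale.

**Lemma 4.** *If $x,y\in K$ and $|x-y|\le r$, then $|F(x,y)|\lesssim\Lambda^6r^3\inf_{B(x,r)}G^*$.*

*Proof.* Put $r_j=2^{-j}r$ and $s_j=\Lambda r_j$. A *$j$-chain* is a finite sequence in $K$ from $x$ to $y$ with steps of length at most $r_j$.

*Step 1: chains.* Start with $c_0=(x,y)$. Given a $j$-chain $c_j$, join each pair $p,p'$ of consecutive entries by a path in $K$ of diameter at most $2s_j$. Use short paths once $r_j<h_L$. Subdivide the path into steps of length at most $r_{j+1}$, and call $p$ the *parent* of all subdivision points except the endpoint $p'$. The last entry $y$ has parent $y$.

This produces a $(j+1)$-chain. Let $c_{j+1}$ be a shortest subsequence that keeps the first and last entries and is still a $(j+1)$-chain. The construction has three properties.

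- The parent map preserves order and moves points by at most $2s_j$.
- By minimality, nonconsecutive entries of $c_{j+1}$ have distance greater than $r_{j+1}$. Hence the balls $B(p,8s_j)$, $p\in c_{j+1}$, have overlap $\lesssim\Lambda^3$.
- The $\ell^1$-length of $c_j$ does not increase once $r_j<h_L$.

Fix $n$. For $j\le n$, let $\gamma_j$ be the subsequence of $c_j$ consisting of the ancestors of entries of $c_n$. Thus $\gamma_0=(x,y)$ and $\gamma_n=c_n$. The parent map from $\gamma_{j+1}$ to $\gamma_j$ is monotone and onto.

An entry of $c_n$ is within $4s_j$ of its ancestor in $c_j$. Consecutive entries of $\gamma_j$ are ancestors of consecutive entries of $c_n$, so the steps of $\gamma_j$ have length at most $9s_j$. All entries are within $5s_0$ of $x$.

*Step 2: comparison of two scales.* For $e$ in the unit ball, let $\Gamma_j(e)$ be the polygon that starts at $x$, runs through the translate $\gamma_j+s_je$, and ends at $y$. Let $I_j$ be the mean value over $e$ of $\int_{\Gamma_j(e)}\psi\cdot dl$.

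Denote parents by a hat. The difference $\Gamma_{j+1}(e)-\Gamma_j(e)$ is the sum, over the steps $(p,p')$ of $\gamma_{j+1}$, of the closed polygons with vertices
$$
p+s_{j+1}e,\qquad p'+s_{j+1}e,\qquad\hat p'+s_je,\qquad\hat p+s_je.
$$
Each of them bounds two triangles, possibly degenerate, in $B(p,8s_j)$.

A point with fixed barycentric coordinates in such a triangle has the form $z+se$, where $z$ and $s\in[s_{j+1},s_j]$ do not depend on $e$. As $e$ varies, it is distributed with density $\lesssim s_j^{-3}$. The triangle has area $\lesssim s_j^2$. So the mean flux of $v$ through it is at most $Cs_j^{-1}\int_{B(p,8s_j)}|v|$ in modulus.

Put $B'=B(x,13s_0)$. Since $p\in K$, Stokes' theorem and the bound on the overlap give
$$
|I_{j+1}-I_j|\lesssim\Lambda^3s_j^{-1}\int_{B'\cap\{\delta\le8s_j\}}|v|.
$$
We sum the geometric series under the integral and obtain
$$
|I_n-I_0|\lesssim\Lambda^3\int_{B'}\frac{|v|}\delta\lesssim\Lambda^3s_0^3\inf_{B'}G^*.\tag{11}
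$$

*Step 3: the first and last scales.* The polygon $\Gamma_0(e)-[x,y]$ is closed, has length at most $4s_0$, and lies in $B'$. Lemma 3 gives
$$
\Big|I_0-\int_{[x,y]}\psi\cdot dl\Big|\lesssim s_0^3\inf_{B'}G^*.
$$

Now let $n\to\infty$, and let $(p,p')$ be a step of $c_n$. The difference $\phi(p')-\phi(p)$ is the integral of $\psi$ along a short path. By uniform continuity, this integral and the one along the translated step both equal $\psi(p)\cdot(p'-p)+o(|p'-p|)$, uniformly over the steps. The lengths of the $c_n$ are bounded, so $I_n\to\phi(y)-\phi(x)$. Together with (11) and $s_0=\Lambda r$, this proves the lemma. ∎

**Proposition 3.** *The assumption of Proposition 2 holds with $\mathcal R\lesssim\mathcal H$ if $d=2$. It holds with $\mathcal R\lesssim\Lambda^{12}\mathcal H$ if $d=3$ and $K$ is connected.*

*Proof.* Let $d=2$. Then $\psi$ is constant on each solid cell. Since $v$ is flux free, these constants agree, and so $\psi=0$ on $K$. Apply Lemma 3 on the ball of radius $2\delta(z)$ around a point of $K$ nearest to $z$. This gives $|\psi(z)|\lesssim\delta(z)^2G^*(z)$, and (8) follows from (10).

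Let $d=3$. Call Whitney cubes $W,W'$ neighbors if $2W$ meets $2W'$. Choose $x_W\in K$ nearest to $W$. Put $B_W=B(x_W,C_0h_W)$, with $C_0$ so large that $B_W$ contains $2W'$ and $x_{W'}$ for all neighbors $W'$. Let $q_W$ be the polynomial of Lemma 3 for $B_W$, normalized by $q_W(x_W)=\phi(x_W)$. Put $\mu_W=\inf_WG^*$.

For neighbors $W,W'$, both $|\psi-\nabla q_W|$ and $|\psi-\nabla q_{W'}|$ are $\lesssim h_W^2\mu_W$ on the convex set $B_W\cap B_{W'}$. Moreover,
$$
(q_{W'}-q_W)(x_{W'})=F(x_W,x_{W'})+\int_{[x_W,x_{W'}]}(\psi-\nabla q_W)\cdot dl.
$$
Lemma 4 therefore gives
$$
|q_{W'}-q_W|\lesssim\Lambda^6h_W^3\mu_W\quad\text{on }2W.\tag{12}
$$

Define $\psi'=\psi-\nabla\sum_W\theta_Wq_W$ on $\Omega$. Its curl is $v$, and on $W$ we have
$$
\psi'=(\psi-\nabla q_W)-\sum_{W'}\nabla\big(\theta_{W'}(q_{W'}-q_W)\big).
$$
By (12) and inverse estimates for polynomials,
$$
h_W^{-2}|\psi'|+|\nabla^2\psi'|\lesssim|\nabla^2\psi|+\Lambda^6\mu_W\le|\nabla^2\psi|+\Lambda^6G^*\quad\text{on }W.
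$$
We square, integrate over $\Omega$, and use (10). This gives (8) for $\psi'$. ∎

### 4.4 Lower bounds

For almost every $z\in\Omega$, let $\mathfrak h(z)\ge h_L$ be the side length of the largest dyadic cube in $\Omega$ containing $z$. The next lemma follows the proof of pointwise Hardy inequalities in [11].

**Lemma 5.** *For $v\in H_0^1(\Omega)^d$ we have $\|v/\delta\|\lesssim\|\nabla v\|+\|v/\mathfrak h\|$.*

*Proof.* Let $z\in\Omega$. Take a nearest point $x\in K$ and a solid cell containing $x$. Choose a dyadic cube $T$ with $x\in\overline T$ and $\delta(z)\le h_T<2\delta(z)$ whose closure contains this solid cell or is contained in it.

Then $\mathfrak h<h_T$ on $T\cap\Omega$, so the mean value satisfies $|v_T|\lesssim\delta(z)\,(v/\mathfrak h)^*(z)$. The pointwise Poincaré inequality gives $|v(z)-v_T|\lesssim\delta(z)\,(\nabla v)^*(z)$ for almost every $z$. The maximal theorem finishes the proof. ∎

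**Proposition 4.** *We have $\mathcal H\lesssim\kappa$.*

*Proof.* Let $v\in Z$. Decompose $\Pi v=\sum_\ell u_\ell$ by Proposition 1(b), where $u_\ell$ collects the terms of level $\ell$. Since $u_\ell$ vanishes where $\mathfrak h<h_\ell$, we have $|\Pi v|/\mathfrak h\le2\max_\ell|u_\ell|/h_\ell$. By (4) and (1),
$$
\|v/\mathfrak h\|^2\lesssim\sum_\ell h_\ell^{-2}\|u_\ell\|^2+h_L^{-2}\|v-\Pi v\|^2\lesssim\kappa\|\nabla v\|^2.
$$
Now apply Lemma 5. ∎

**Proposition 5.** *If $d=3$ and $K$ is connected, then $\Lambda\lesssim\kappa$.*

*Proof.* Since $\kappa\ge1$, we may assume that $\Lambda$ exceeds a large constant. Choose $x\neq y$ in $K$ such that every path joining them in $K$ has diameter greater than $\Lambda r/2$, where $r=|x-y|$. Then $r\ge h_L$, since otherwise there is a short path.

Put $R=\Lambda r/8$ and $B=B(x,R)$. The union of the solid cells meeting $\overline B$ has diameter at most $\Lambda r/2$. Let $K_1$ be its component containing $x$, and let $K_2$ be the rest. Then $y\in K_2$, and
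$$
\tau(z):=\operatorname{dist}(z,K_1)+\operatorname{dist}(z,K_2)\ge h_L.
$$

*Step 1: a vortex in the gap.* There is a smooth function $0\le g\le1$ that equals $1$ near $K_1$ and $0$ near $K_2$, with $|\nabla^ng|\lesssim\tau^{-n}$ for $n=1,2$. For instance, apply a fixed smooth step function to $d_2/(d_1+d_2)$, where $d_i$ is the regularized distance to $K_i$ from [23, Ch. VI]. Put
$$
\beta(z)=\big(1-|z-x|^2/R^2\big)_+,\qquad\chi=\beta^3,\qquad v=\operatorname{curl}(\chi\nabla g)=\nabla\chi\times\nabla g.
$$
The field $\chi\nabla g$ is $C^2$ with compact support in $\Omega$, so $v\in Z$.

Let $w=\beta R/\tau$, and let $X$ be the mean value of $w^6$ over $B$. Since $\tau\le3r$ on $B(x,r)$, we have $X\gtrsim\Lambda^3$. From $|\nabla v|\lesssim R^{-3}(w+w^2)$ and Hölder's inequality,
$$
\|\nabla v\|^2\lesssim R^{-3}X^{2/3}.
$$

*Step 2: a second potential.* Decompose $\Pi v$ by Proposition 1(b) and take the local potentials from (4). This gives $\Pi v=\operatorname{curl}\sum_\ell\psi_\ell$, where $\psi_\ell$ is a Nédélec field of level $\ell$ vanishing outside $\mathbb T_\ell$. The function $G=\max_\ell h_\ell^{-2}|\psi_\ell|$ satisfies
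$$
\|G\|^2\lesssim\kappa\|\nabla v\|^2\lesssim\kappa R^{-3}X^{2/3}.\tag{13}
$$

The Nédélec field $\sum\psi_\ell-\Pi^{\rm curl}(\chi\nabla g)$ is curl free on $\mathbb R^3$ and vanishes in all solid cells. It is therefore the gradient of a continuous piecewise polynomial $\varphi_0$. Since $K$ is connected, we may take $\varphi_0=0$ on $K$. Then $\varphi=\varphi_0+\Pi^{\rm grad}(\chi g)$ satisfies
$$
\nabla\varphi=\sum_\ell\psi_\ell+\Pi^{\rm curl}(g\nabla\chi),\qquad\varphi=\chi g\ \text{ at the vertices of solid cells}.\tag{14}
$$

*Step 3: oscillation on cut cells.* Let $T$ be a cut cell of level $j$ and let $p\in\overline T$. Then $\psi_\ell=0$ on $T$ for $\ell\le j$. Inverse estimates on the cells of level $\ell$ near $p$ give
$$
\sum_{\ell>j}\int_T\frac{|\psi_\ell(z)|}{|z-p|^2}\,dz\lesssim\sum_{\ell>j}\int_T\frac{h_\ell^2\,G(z)}{(h_\ell+|z-p|)^2}\,dz\lesssim\int_TG(z)\log\Big(2+\frac{h_j}{|z-p|}\Big)dz.
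$$
We insert this and (14) into the standard estimate $|\varphi(p)-\varphi_T|\lesssim\int_T|\nabla\varphi(z)|\,|z-p|^{-2}dz$. By Hölder's inequality and the cellwise stability of $\Pi^{\rm curl}$ in the maximum norm,
$$
\operatorname{osc}_{\overline T}\varphi\lesssim h_j^3\Big(\frac1{|T|}\int_TG^{7/4}\Big)^{4/7}+h_j\sup_T|\nabla\chi|.\tag{15}
$$

*Step 4: crossing the gap.* Let $z\in B$ satisfy $w(z)\ge C_1$, where $C_1$ is a large constant. Take solid cells in $K_1$ and $K_2$ nearest to $z$, and vertices $x_1$ and $x_2$ of them. Let $T_1,T_2$ be their dyadic ancestors of the level $j$ with $\tau(z)<h_j\le2\tau(z)$. These are cut cells at distance less than $h_j$ from each other, so their closures intersect.

On $\overline T_1\cup\overline T_2$ we have $|\beta-\beta(z)|\le10\tau(z)/R\le10\beta(z)/C_1$. Hence, by (14),
$$
\varphi(x_1)-\varphi(x_2)=\chi(x_1)\ge\tfrac12\chi(z),\qquad h_j\sup_{T_1\cup T_2}|\nabla\chi|\lesssim\chi(z)/C_1.
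$$
Apply (15) to $T_1$ and $T_2$, and fix $C_1$ so large that the last term can be absorbed. We obtain $\chi(z)\lesssim\tau(z)^3G^*(z)$, that is, $w(z)^3\lesssim R^3G^*(z)$.

Since $\Lambda$ is large, $X\ge2C_1^6$. Together with (13),
$$
R^3X\lesssim\int_{\{w\ge C_1\}}w^6\lesssim R^6\|G\|^2\lesssim\kappa R^3X^{2/3}.
$$
Thus $\kappa\gtrsim X^{1/3}\gtrsim\Lambda$. ∎

## 5 Consequences and examples

The constant $\mathcal H$ is at most the best constant in the scalar inequality $\|v/\delta\|^2\le C\|\nabla v\|^2$ on $H_0^1(\Omega)$. The latter is at most $16$ for simply connected planar domains [2]. It is also bounded in terms of $d$ and $\vartheta>0$ if
$$
|K\cap B(x,r)|\ge\vartheta r^d\qquad\text{for all }x\in K,\ r>0,\tag{16}
$$
see [2, 18].

**Corollary 1.** *Let $k\ge2$.*

*(a) There is $\rho_0<1$ such that $\|E\|_a\le\rho_0$ on all of $V_L^0$, for every $L$ and every simply connected pixel domain in the plane.*

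*(b) On a family of voxel domains in $\mathbb R^3$ with connected solids, $\sup\rho<1$ holds if and only if $\mathcal H$ and $\Lambda$ are bounded. If (16) holds with a common $\vartheta$, this is equivalent to boundedness of $\Lambda$ alone.*

*(c) We have $\kappa\lesssim L^2$ for every planar pixel domain. For $d=3$ and connected $K$ we have $\kappa\lesssim\Lambda^{12}L^2$.*

*Proof.* Parts (a) and (b) follow from Theorem 1 and the results just quoted. For (c) we show $\mathcal H\lesssim L^2$. Let $v\in H_0^1(\Omega)^d$ and let $T$ be a cut cell of level $\ell\in[-1,L]$. We claim that
$$
\|v\|_T^2\lesssim L\,h_\ell^2\,\|\nabla v\|_{3T}^2.\tag{17}
$$
For $d=2$, compare the mean values of $v$ along the dyadic squares leading from $T$ to a solid cell. There are at most $L+1$ steps. By Poincaré's inequality, the step from a square $T'$ costs $Ch_{T'}^{-1}\|\nabla v\|_{L^1(T')}$. With $x$ in the solid cell, this gives
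$$
|v_T|\lesssim\int_T\frac{|\nabla v(z)|}{h_L+|z-x|}\,dz\lesssim L^{1/2}\|\nabla v\|_T,
$$
and (17) follows.

For $d=3$, the solid is connected and unbounded, so it contains a path from $T$ to $\partial(3T)$. Hence, in some coordinate direction, the planar sections of $3T$ that contain a solid square of side $h_L$ fill an interval of length at least $h_\ell$. Apply the planar estimate on these sections and then Poincaré's inequality on $3T$.

Almost every $z\in\Omega$ lies in a cut cell of side $2\mathfrak h(z)$. Summing (17) over cells and levels thus gives $\|v/\mathfrak h\|^2\lesssim L^2\|\nabla v\|^2$. Lemma 5 completes the proof. ∎

If $b_1(\Omega)>0$, the $a$-orthogonal complement of $Z_L$ can be added as a coarse space of dimension $b_1(\Omega)$. The resulting method has contraction number $\rho$ on all of $V_L^0$. Under the assumptions of Theorem 1, the projection onto this space is $\lim_nE^n$, so the cycle itself computes it.

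The following examples compare $\kappa$ with the inf-sup constant of $\Omega$. Here $k\geq2$, and $t$ is a small multiple of $h_{L-1}$. We use that the inf-sup constant of a John domain is bounded below in terms of its John constant [1].

**Channel and pipe.** Let $\Omega=(0,1)\times(0,t)^{d-1}$. The pressure $x_1-\frac12$ shows that the inf-sup constant is $O(t)$. But (16) holds uniformly, and for $d=3$ going around the pipe gives $\Lambda\lesssim1$. Hence $\kappa\lesssim1$.

**Two plates.** Let $\Omega=(0,1)^2\times(0,t)$. This domain is convex and satisfies (16) uniformly. The centers of the two plates show that $\Lambda\gtrsim1/t$, so $\kappa\gtrsim1/t$.

**A broken rod.** Remove from the unit cube the part of $[\frac12-t,\frac12+t]^2\times[0,1]$ where $|x_3-\frac12|\ge t$. This is a John domain uniformly in $t$. The two tips give $\kappa\gtrsim\Lambda\gtrsim1/t$.

**One pixel.** Remove from the unit square one closed cell of level $L-1$ with a vertex at the center $x^0$. This is a John domain uniformly in $L$. Put $\varrho=|x-x^0|$ and
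$$
\psi=(x_2-x^0_2)\,\zeta(\log\varrho/\log h_L),\qquad0\ne\zeta\in C_c^\infty(\tfrac13,\tfrac23).
$$
For large $L$ we have $\operatorname{curl}\psi\in Z$, $\|\nabla^2\psi\|^2\lesssim1/L$, and $\|\nabla\psi/\delta\|^2\gtrsim L$. Hence $\kappa\simeq L^2$, and the planar bound in Corollary 1(c) is sharp.

The restriction on the order cannot be dropped.

**Proposition 6.** *Let $k\in\{0,1\}$ and $\Omega=(0,1)^2$. Then $\kappa\gtrsim2^L$.*

*Proof.* Let $c\in V_\omega^0$, $\omega\in\mathcal N_\ell$, have no jumps, including those on $\partial\omega$. On each horizontal line, its stream function is a $C^1$ spline of degree at most two that is supported on two intervals. Such a spline vanishes, so $c=0$. By scaling, every $c\in V_\omega^0$ therefore satisfies
$$
\|c\|^2\lesssim h_\ell\|[c]\|_{\mathbb F_L}^2\lesssim h_\ell h_L\|c\|_a^2.
$$
If $\kappa<\infty$, Proposition 1(b) and $\sum_\ell h_\ell\le1$ give $\|u\|^2\lesssim h_L\kappa\|u\|_a^2$ on $V_L^0$. Insert $u=\Pi v$ for a fixed divergence free $0\ne v\in C_c^\infty(\Omega)^2$ and use (1). ∎

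This does not conflict with the level independent iteration counts reported for $k=1$ in [15]. The right hand side $f=(1,1)$ used there is a gradient. The discrete velocity thus vanishes, and for the initial guess zero so do all velocity iterates.

## 6 Conclusions

For Raviart–Thomas elements of fixed order $k\ge2$, the vertex patch V-cycle needs neither a good inf-sup constant nor a coarse mesh that resolves the domain. On flux free velocities in the plane, its speed is determined by the Hardy constant. In space, for a connected solid, one more condition is necessary and sufficient: parts of the solid that are close to each other must be connected nearby.

We do not expect the exponent $12$ to be sharp. Three-dimensional domains with disconnected solids, and the behavior of the pressure iterates, are not covered by our results.

## Appendix: Proof of Lemma 1

We combine nodal averaging [16] with face and cell corrections, as in [25]. Let $u^1$ be the continuous piecewise multilinear field that vanishes at the vertices in $K$ and equals the average of the adjacent cell means of $u$ at all other vertices.

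Suppose that the broken gradient and the jumps of $u$ vanish on the block of $3^d$ cells around a cell $T$. Then $u$ is constant on the block, and it is zero if the block contains a solid cell. In both cases $u=u^1$ on $T$. There are finitely many configurations of such a block, so scaling gives
$$
h_L^{-1}\|u-u^1\|+\|\nabla u^1\|\lesssim\|u\|_a.
$$

For each interior face, take a continuous bubble supported in the two adjacent cells. Multiply it by the normal vector and by a polynomial, chosen so that its normal moments against the polynomials of degree $k$ in each variable on that face equal those of $u-u^1$. The sum $u^2$ of these fields satisfies $\|u^2\|+h_L\|\nabla u^2\|\lesssim\|u-u^1\|$.

Now $u^1+u^2\in H_0^1(\Omega)^d$ has the same normal face moments as $u$. Its divergence therefore has mean value zero on each $T\in\mathbb T_L$. Bogovskiĭ's operator [8, 14] gives $z_T\in H_0^1(T)^d$ with this divergence and with
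$$
h_L^{-1}\|z_T\|+\|\nabla z_T\|\lesssim\|\nabla(u^1+u^2)\|_T.
$$
The field $\tilde u=u^1+u^2-\sum_Tz_T$ has the required properties. ∎
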